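# EFFICIENT PATHS AND THE SPECTRUM AT INFINITY IN CLOSED MODELS OF PRODUCTION

Claude

*Autonomous unpublished manuscript*

Consider any closed convex constant-returns technology with $n$ goods, free disposal, no free production, and all goods producible. Its infinite programs are classified by the vectors of a space of dimension $m\le n$. The class of a program decides whether it is weakly efficient from given positive stocks, and time acts on classes by a diagonalizable linear map. The long-run relative worth of positive stocks is independent of the planner's goal if and only if $m=1$. The spectrum is determined for all polyhedral technologies, and in closed form for every Leontief capital matrix without a zero column.

## 1. Introduction

How much does the final objective of an accumulation plan matter when the horizon is remote? The turnpike theorems of Radner (1961), McKenzie (1963) and Tsukui (1966) give an answer under hypotheses that draw all efficient programs to one ray. For an infinite horizon, Furuya and Inada (1962) give conditions for a unique efficient program. Alkan (1979) found that uniqueness can fail in the Leontief model, but that efficient programs from given stocks still share their prices and form a convex set. His proof passes through the turnpike. It requires the capital matrix $A$ to be indecomposable and non-cyclic, with $A$ and $I+A$ non-singular.

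In a general technology, efficient programs may oscillate forever, sectors may grow at different rates, and a von Neumann equilibrium need not exist. We describe what takes the place of the turnpike, assuming only the axioms of Definition 1 below.

Every program has a *class* in a space $X$ of dimension $m\le n$. Classes determine weak efficiency from positive stocks, the possibility of switching from one program to another, and the relative size of remote attainable sets (Theorems 1 and 2). Time acts on $X$ by a linear map $R$, which is always diagonalizable. We determine exactly which maps, and which closed cones of classes, can occur (Theorem 3). The planner's goal becomes irrelevant to the comparison of positive stocks exactly when $m=1$, and Alkan's conclusions then hold for weakly efficient programs (Theorem 4).

If the technology is polyhedral, or has a strictly positive equilibrium, the eigenvalues of $R$ are the resonances between quantity cycles and price cycles (Theorem 5). This gives the spectrum of the Leontief model without any of Alkan's three hypotheses (Theorem 6). In particular, a cyclic root contributes only through its Jordan blocks of size one.

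The duality we use is classical; see Gale (1956), Rockafellar (1967), and Makarov and Rubinov (1970, 1977). So is the finiteness of the set of equilibrium growth factors [Kemeny, Morgenstern and Thompson (1956), Makarov and Rubinov (1977)]. The closest structural result known to us is the spectral theorem of Akian and Gaubert (2003), for single-valued convex monotone additively homogeneous maps that have an eigenvector. For more recent eigenvector theory see Lins (2021) and, for convex processes, Eising and Camlibel (2021). Here the map is set-valued and no equilibrium is assumed.

Some ideas in the proofs come from other subjects. Infinite optimal paths are classified by a boundary in Akian, Gaubert and Walsh (2009). Our bound $m\le n$ parallels Blackwell's (1945) analysis of finite non-homogeneous chains. The link between non-negative factorizations and intermediate polyhedra is familiar from Ohta, Maeda and Kodama (1984) and Yannakakis (1991).

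## 2. Programs, prices and efficiency

*Notation.* Subscripts are dates and superscripts are goods. The signs $\ge$ and $>$ apply to every coordinate. For a sequence $y=(y_0,y_1,\dots)$, put $(\sigma y)_t=y_{t+1}$.

*Definitions.* (1) A *technology* is a closed convex cone $T\subset\mathbb R^n_+\times\mathbb R^n_+$ such that

- (T.1) if $(z,z')\in T$, $\hat z\ge z$ and $0\le\hat z'\le z'$, then $(\hat z,\hat z')\in T$;
- (T.2) $(0,z')\in T$ implies $z'=0$;
- (T.3) some $(z,z')\in T$ has $z'>0$.

This is Alkan's general definition, with disposal allowed for inputs as well as outputs.

(2) A *program* from $z$ is a sequence $y$ with $y_0=z$ and $(y_t,y_{t+1})\in T$ for all $t$. For $N\ge1$, $T^Nz$ is the set of the terms $y_N$ of such programs. A program $y$ is *weakly efficient* if no program $x$ from $y_0$ has $x_t>y_t$ at some date. It is *efficient* if none has $x_t\ge y_t$, $x_t\ne y_t$ at some date.

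(3) The *price cone* $P$ is the set of $(p,p')\ge0$ with $pz\ge p'z'$ for all $(z,z')\in T$. A *price sequence* satisfies $(p_t,p_{t+1})\in P$ for all $t$. It *supports* $y$ if $p_ty_t$ is constant.

(4) For $z>0$, $K^z$ is the set of weakly efficient programs from $z$, and $Q^z$ is the set of non-zero price sequences supporting one of them.

(5) A *goal* is a continuous, concave, positively homogeneous function $u:\mathbb R^n_+\to\mathbb R_+$ that is not identically zero. Put $V_N^u(z)=\max u(T^Nz)$. Goals are non-decreasing, and $V^u_N(z)>0$ when $z>0$.

The cone $P$ is itself a technology, and its price cone is $T$ (see the appendix). So every statement about programs has a dual about prices. Three facts and their duals will be used freely.

- From any $z>0$ there is a strictly positive program, by (T.1) and (T.3).
- The shift $\sigma$ maps the set of programs onto itself, for the same reason.
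- The programs starting in a compact set form a compact set under termwise convergence, since (T.2) and closedness give $\|z'\|\le c\|z\|$ on $T$.

The following standard lemma is also proved in the appendix.

**Lemma 1.** *For $z>0$, $N\ge1$ and any goal $u$, there is a price sequence with $p_0z=V_N^u(z)$ and $p_Nz'\ge u(z')$ for all $z'\ge0$.*

For any price sequence $p$ and program $y$, the value $p_ty_t$ is non-increasing. Define
$$\langle p,y\rangle=\lim_{t\to\infty}p_ty_t .$$
Then $0\le\langle p,y\rangle\le p_ty_t$ and $\langle\sigma p,\sigma y\rangle=\langle p,y\rangle$.

In the spirit of Debreu (1951), define for $z>0$ and any program $y$
$$\gamma_z^N(y)=\inf\{\lambda>0\mid y_N\in\lambda T^Nz\},\qquad \gamma_z(y)=\inf_N\gamma^N_z(y).$$
Thus $\gamma_z(y)$ is the fraction of $z$ needed to join $y$ at some date. The numbers $\gamma^N_z(y)$ do not increase with $N$. Each is a finite, monotone, sublinear function of $y_N$, and hence is continuous.

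**Lemma 2.** *For $z>0$,*
$$\gamma_z(y)=\max\{\langle p,y\rangle\mid p_0z=1\}.\tag{1}$$
*A program $y$ from $z$ belongs to $K^z$ if and only if $\gamma_z(y)=1$.*

*Proof.* If $y_N\in\lambda T^Nz$ and $p_0z=1$, then $\langle p,y\rangle\le p_Ny_N\le\lambda$. If some $y_N=0$, both sides of (1) vanish. Otherwise apply Lemma 1 to
$$u(z')=\min\{z'^j/y_N^j\mid y^j_N>0\},$$
for which $V^u_N(z)=1/\gamma_z^N(y)$. After normalization we get a price sequence with $p_0z=1$ and $p_ty_t\ge p_Ny_N\ge\gamma_z(y)$ for $t\le N$. A limit point as $N\to\infty$ attains (1).

Now let $y_0=z$, so that $\gamma_z(y)\le1$. Strict domination at some date gives $\gamma_z(y)<1$. Conversely, if $y_N$ can be reached from $\lambda z$ with $\lambda<1$, adding a strictly positive program from $(1-\lambda)z$ gives strict domination. ∎

## 3. The space at infinity

**Theorem 1.** *For every technology there are a real vector space $X$ of dimension $m$, with $1\le m\le n$, and an invertible linear map $R$ of $X$, with the following property. There are additive, positively homogeneous maps $y\mapsto[y]\in X$ and $p\mapsto[p]\in X^*$, whose images $C$ and $D$ span $X$ and $X^*$, such that*
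$$\langle p,y\rangle=[p][y],\qquad[\sigma y]=R[y],\qquad[\sigma p]=[p]R^{-1}.\tag{2}$$
*These objects are unique up to isomorphism, and $RC=C$, $DR=D$. Moreover:*

(i) *For $z>0$, $\gamma_z(y)$ depends only on the class $[y]$. The set $\Omega(z)=\{[y]\mid y_0=z\}$ is bounded and convex, and*
$$\{\xi\in C\mid\gamma_z(\xi)<1\}\subset\Omega(z)\subset\{\xi\in C\mid\gamma_z(\xi)\le1\}.\tag{3}$$

(ii) *A program $y$ from $z>0$ is weakly efficient if and only if $\lambda[y]\notin\Omega(z)$ for all $\lambda>1$.*

(iii) *Let $D^*=\{\xi\in X\mid f\xi\ge0\ \ \forall f\in D\}$. Then $[x]-[y]\in D^*$ if and only if, for every $t$ and every $z>x_t$, there is an $N$ with $y_{t+N}\in T^Nz$.*

By (iii), classes have a meaning that does not involve prices. Two programs have the same class exactly when, at any date, an arbitrarily small positive addition to the stocks of either one allows it to join the other in finite time.

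*Proof.* Let $[y]$ be the function $p\mapsto\langle p,y\rangle$, and let $X$ be the span of these functions. Every $(n+1)\times(n+1)$ matrix $(\langle p^{(i)},y^{(j)}\rangle)$ is the limit of the singular matrices $(p_t^{(i)}y_t^{(j)})$. Hence $m\le n$. Let $[p]$ be evaluation at $p$. Evaluations separate the points of $X$, so they span $X^*$.

Fix $z>0$ and a goal. For each $N$, Lemma 1 and an optimal program from $z$ give a pair with $p_ty_t=1$ for $t\le N$. A limit point has $\langle p,y\rangle=1$. Hence $m\ge1$.

Every price sequence has the form $\sigma p$, and $\langle\sigma p,\sigma y\rangle=\langle p,y\rangle$. So any linear relation among classes $[y]$ also holds among the classes $[\sigma y]$, and this defines $R$. Since $\sigma$ is onto, $RC=C$. Thus $R$ is invertible, and the rest of (2) and $DR=D$ follow. Any other space with these properties is identified with $X$ by sending $\xi$ to the function $p\mapsto[p]\xi$.

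(i) The first assertion and the second inclusion follow from (1). If $\gamma_z(y)<1$, some program from $z$ eventually coincides with $y$, which gives the first inclusion. Convexity is clear. Boundedness follows from $0\le[p][y]\le p_0z$, applied to a basis of $X^*$ taken from $D$.

(ii) Combine (3) with Lemma 2.

(iii) Let $[x]-[y]\in D^*$ and $z>x_t$. Whenever $p_tz=1$,
$$\langle\sigma^tp,\sigma^ty\rangle=\langle p,y\rangle\le\langle p,x\rangle\le p_tx_t<1 .$$
The maximum in (1) is attained and $\sigma^t$ is onto, so $\gamma_z(\sigma^ty)<1$. This gives the required $N$. Conversely, the joining condition gives $\langle p,y\rangle\le p_tz$ for all $z>x_t$. Let $z\downarrow x_t$, and then $t\to\infty$. ∎

The same objects govern finite horizons. For two sets write $(S:S')=\inf\{\lambda>0\mid S\subset\lambda S'\}$.

**Theorem 2.** *For all $z,z'>0$ and every integer $k$,*
$$\lim_{N\to\infty}\,(T^{N+k}z':T^Nz)=(R^k\Omega(z'):\Omega(z)).$$

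*Proof.* If $k\ge0$, let $Y=\{\sigma^ky\mid y_0=z'\}$. If $k<0$, fix a feasible initial segment ending with $y_{|k|}=z'$, and let $Y$ be the set of its continuations. In both cases $Y$ is compact, its classes form $R^k\Omega(z')$, and its terms of date $N>|k|$ form $T^{N+k}z'$.

The ratio on the left is therefore $\max_Y\gamma^N_z$. The functions $\gamma_z^N$ are continuous and decrease to $\gamma_z$. By compactness their maxima decrease to $\max_Y\gamma_z$, which by (3) is the ratio on the right. ∎

## 4. The spectrum

Neither $T$ nor the cones $C$ and $D$ need be polyhedral. Nevertheless, the finiteness of the number of goods imposes a polyhedral restriction, and this controls $R$. Note that $D^*$ is closed and pointed, and that $RD^*=D^*$.

**Lemma 3.** *There is a polyhedral cone $\Gamma$ with $C\subset\Gamma\subset D^*$.*

*Proof.* We use the following remark. Let cones $\Gamma_k$ lie in a fixed closed pointed cone. Suppose each is generated by $\nu$ unit vectors, and that these converge as $k\to\infty$. Then the cone generated by the limits contains every point that lies in all but finitely many $\Gamma_k$. Indeed, some linear functional is at least $1$ on all the generators, so the coefficients representing such a point remain bounded.

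Choose sequences $y^{(j)}$ and $p^{(i)}$ whose classes are dense in $C$ and $D$. Let the first $k_0$ classes of each sequence span $X$ and $X^*$, and take $k\ge k_0$. The $k\times k$ matrix $(p^{(i)}_ty^{(j)}_t)$ is a sum of $n$ non-negative matrices of rank at most one, one for each good. These are bounded in $t$. Passing to a subsequence, we obtain
$$(\langle p^{(i)},y^{(j)}\rangle)_{i,j\le k}=B_1B_2,$$
with $B_1\ge0$ of size $k\times n$ and $B_2\ge0$ of size $n\times k$.

On the range $Z$ of $B_2$, define $\pi(B_2c)=\sum_jc_j[y^{(j)}]$. This is well defined, because the value of $[p^{(i)}]$ on the right side is $(B_1B_2c)_i$, and these functionals span $X^*$. Put $\Gamma_k=\pi(Z\cap\mathbb R^n_+)$. It contains $[y^{(j)}]$ for $j\le k$, and $[p^{(i)}]\ge0$ on it for $i\le k$.

An extreme ray of $Z\cap\mathbb R^n_+$ is determined by its support. So $\Gamma_k$ is generated by $2^n$ unit vectors, with repetitions allowed. All the $\Gamma_k$ lie in the pointed cone defined by the first $k_0$ functionals. Take a subsequence along which the generators converge, and let $\Gamma$ be generated by their limits. The remark and density give $C\subset\Gamma\subset D^*$. ∎

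The technological and economic expansion factors of $T$ are
$$\alpha=\max\{\rho\mid(z,\rho z)\in T\text{ for some }z\ne0\},\qquad\beta=\min\{\rho\mid(\rho p,p)\in P\text{ for some }p\ne0\}.$$
Let $\Pi_\rho$ be the spectral projection of $R$ for the eigenvalues of modulus $\rho$.

A *trigonometric polynomial* is a finite sum $g(k)=\sum c_i\zeta_i^k$ with distinct $\zeta_i$ of modulus one. Its mean is the coefficient of $1^k$, and the mean of $|g|^2$ is $\sum|c_i|^2$. If $g\ge0$ and $g\neq0$, then $g^2\le(\sup g)\,g$ shows that the mean of $g$ is positive.

**Theorem 3.** (i) *For every technology, $R$ is diagonalizable over $\mathbb C$.*

(ii) *The distinct moduli $\rho_1<\dots<\rho_s$ of its eigenvalues are themselves eigenvalues. For any price sequence $p$ and program $y$ there are non-negative trigonometric polynomials $g_i$ such that*
$$\lim_{t\to\infty}p_ty_{t+k}=\sum_{i=1}^s\rho_i^kg_i(k)\qquad\text{for all integers }k.\tag{4}$$

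(iii) *$\rho_1=\beta$ and $\rho_s=\alpha$.*

(iv) *Conversely, let $R$ be an invertible map of a finite-dimensional space $X\ne0$. Let $C\subset X$ and $D\subset X^*$ be closed convex cones with interior points, such that $RC=C$, $DR=D$, and a polyhedral cone lies between $C$ and $D^*$. Then $(X,C,D,R)$ arises from a technology with some finite number of goods.*

Thus, up to taking closures of $C$ and $D$, Theorem 1 and Lemma 3 give all the restrictions on these objects. Quantities and prices may contain powers of $t$ or other slowly varying factors, but no such factor appears in (4).

*Proof.* (i) Each cone $R^t\Gamma$ lies between $C$ and $D^*$. Let $\xi\ne0$ be a generator of $\Gamma$. By the Jordan form, there are $\rho>0$ and an integer $d\ge0$ such that
$$t^{-d}\rho^{-t}R^t\xi=\sum_{|\zeta|=\rho}(\zeta/\rho)^t\xi_\zeta+o(1),$$
where $R\xi_\zeta=\zeta\xi_\zeta$ and not all $\xi_\zeta$ vanish. The sum is bounded away from zero. So every limit point of $R^t\xi/\|R^t\xi\|$ is a combination of eigenvectors whose eigenvalues have a common modulus.

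Choose a subsequence along which all normalized generators of $R^t\Gamma$ converge. By the remark in Lemma 3, their limits generate a cone $\Gamma_\infty$ with $C\subset\Gamma_\infty\subset D^*$. Since $C$ spans $X$, the eigenvectors of $R$ span its complexification.

(ii) The projection $\Pi_\rho$ sends each generator of $\Gamma_\infty$ to itself or to zero. Hence $\Pi_\rho C\subset\Gamma_\infty\subset D^*$. By (2), the left side of (4) is $[p]R^k[y]$. So (4) holds with
$$g_i(k)=\rho_i^{-k}[p]\Pi_{\rho_i}R^k[y]\ge0.$$
For suitable $p$ and $y$, $g_i\ne0$. It then has positive mean, so $\rho_i$ is an eigenvalue.

(iii) Take $p,y$ with $g_s\ne0$, and put $b_N=\sum_{k\le N}\rho_s^{-k}y_k$. Since $p_0y_k\ge\rho_s^kg_s(k)$, we have $\|b_N\|\to\infty$. Summation and disposal give $(b_N,\rho_s(b_N-y_0))\in T$. Normalizing and taking a limit point yields $\rho_s\le\alpha$.

Next let $\rho>\rho_s$ and $z>0$. The classes $[p]$ with $p_0z=1$ form a bounded set, since $0\le[p][y]\le p_0y_0$. So (1) gives $\gamma_z(\xi)\le c\|\xi\|$, and $(R^k\Omega(z):\Omega(z))<\rho^k$ for some $k\ge1$. By Theorem 2, $T^{N+k}z\subset\rho^kT^Nz$ for large $N$. Therefore $\rho^{-N}T^Nz$ stays bounded. A small multiple of a balanced path with factor $\alpha$ is attainable from $z$, so $\alpha\le\rho$.

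Hence $\rho_s=\alpha$. The technology $P$ has the map $f\mapsto fR^{-1}$ and the technological expansion factor $1/\beta$. Applying the result to $P$ gives $\rho_1=\beta$.

(iv) See the appendix. ∎

## 5. Independence of the goal

**Theorem 4.** *For any technology the following are equivalent.*

(a) *$m=1$.*

(b) *There is a positive function $V$ on strictly positive stocks such that, for every sequence of goals $u_N$ and all $z,z'>0$,*
$$V_N^{u_N}(z')/V_N^{u_N}(z)\to V(z')/V(z).$$

(c) *$\gamma_z(x+y)=\gamma_z(x)+\gamma_z(y)$ for every $z>0$ and all programs $x,y$.*

*When these hold, $\alpha=\beta$. Moreover, for every $z>0$, each member of $Q^z$ supports each member of $K^z$, and both sets are convex.*

Condition (c) is a quantitative form of the convexity of $K^z$: mixing programs never loses efficiency.

*Proof.* Assume (a). Identify $X$ with $\mathbb R$, so that $C=D=\mathbb R_+$, and put $V(z)=\sup\Omega(z)$. By (3), $\gamma_z(y)=[y]/V(z)$, which gives (c).

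Let $\kappa=V(z')/V(z)$ and $\varepsilon>0$. Theorem 2 gives, for large $N$,
$$(1+\varepsilon)^{-1}\kappa\,T^Nz\subset T^Nz'\subset(1+\varepsilon)\kappa\,T^Nz .$$
This implies (b). The equality $\alpha=\beta$ follows from Theorem 3. Finally, $p$ supports a program $y$ from $z$ exactly when $[p][y]=p_0z$. Therefore
$$K^z=\{y\mid y_0=z,\ [y]=V(z)\},\qquad Q^z=\{p\ne0\mid[p]V(z)=p_0z\},$$
and the last assertions follow.

(b) ⇒ (a). Let $[p]\ne0$. Each $p_N$ is then a linear goal, and $V_N^{p_N}(z)$ decreases to a limit $\varphi_p(z)$. For any program $y$ from $z>0$,
$$\langle p,y\rangle\le\varphi_p(z)\le p_0z .$$
A small multiple of any program is attainable from $z$, so $\varphi_p(z)>0$. By (b), $\varphi_p=c(p)V$ for a constant $c(p)$.

If $y$ is strictly positive, apply these inequalities to $\sigma^tp$ and $\sigma^ty$. They give
$$\langle p,y\rangle=\lim_tc(\sigma^tp)V(y_t).$$
So the pairing has rank one on strictly positive programs. Their classes span $X$, and hence $m=1$.

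(c) ⇒ (a). Choose a strictly positive program $x$ with $[x]$ interior to $C$. By (c), the function $\xi\mapsto\gamma_{x_t}(R^t\xi)$ on $C$ extends to a linear functional $f_t$. We have $f_t\ge0$ on $C$ and $f_t[x]\le1$. So the $f_t$ are bounded and have a limit point $f$.

By (1), $[p]\xi\le(p_tx_t)f_t\xi$ for $\xi\in C$. Hence the functional $([p][x])f-[p]$ is non-negative on $C$. It is non-positive at the interior point $[x]$, and so it vanishes. Every $[p]$ is thus a multiple of $f$. ∎

## 6. Resonance and polyhedral technologies

We now compute the spectrum from one-period data. For a complex $\zeta\ne0$ put $\rho=|\zeta|$. Let $U(\zeta)$ be the set of $v\in\mathbb C^n$ for which there is a real vector $e$ with
$$(e+\operatorname{Re}cv,\ \rho e+\operatorname{Re}c\zeta v)\in T\qquad\text{for all complex }|c|\le1.\tag{5}$$
Let $W(\zeta)$ be the set of $w\in\mathbb C^n$ for which there is a real vector $\bar e$ with
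$$(\rho\bar e+\operatorname{Re}c\zeta w,\ \bar e+\operatorname{Re}cw)\in P\qquad\text{for all complex }|c|\le1.\tag{6}$$
Both sets are complex subspaces. Their elements are the amplitudes of the programs $\rho^te+\operatorname{Re}c\zeta^tv$ and of the price sequences $\rho^{-t}\bar e+\operatorname{Re}c\zeta^{-t}w$. Note that $|v^j|\le e^j$ and $|w^j|\le\bar e^j$.

The *resonance* $r(\zeta)$ is the rank of the bilinear form $wv=\sum w^jv^j$ on $W(\zeta)\times U(\zeta)$.

Replacing $T$ by $\{(z,z'/\rho)\mid(z,z')\in T\}$ replaces $R$ by $R/\rho$ and $\zeta$ by $\zeta/\rho$. So it is enough to study $\rho=1$. Let $E_\zeta$ be the eigenprojection of $R$ for $\zeta$, which is zero if $\zeta$ is not an eigenvalue. Let $M$ be a Banach limit, applied coordinatewise. It sends a bounded sequence in a closed convex cone to a point of that cone. We call constant sequences *stationary*.

**Lemma 4.** *Let $p^{(i)}$ and $y^{(j)}$ be finitely many bounded price sequences and programs, and let $|\zeta|=1$. There are $w_i\in W(\zeta)$ and $v_j\in U(\zeta)$ with*
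$$[p^{(i)}]E_\zeta[y^{(j)}]=w_iv_j .$$
*Also, for bounded $p$ and $y$,*
$$M_k\langle\sigma^kp,y\rangle=\langle Mp,y\rangle.\tag{7}$$

*Proof.* Choose dates tending to infinity along which the shifts of all the given sequences converge. Omit the indices $i,j$, and call the limits $p^*,y^*$. Then
$$p^*_sy^*_t=[p]R^{t-s}[y]\qquad(s,t\ge0).$$
The right side is an exponential sum in $t-s$ that is bounded over all integers. It therefore contains only terms of modulus one.

Put $v=M_t(\zeta^{-t}y_t^*)$ and $w=M_s(\zeta^sp^*_s)$. Then $wv=[p]E_\zeta[y]$. Averaging $(y^*_t,y^*_{t+1})$ with the non-negative weights $1+\operatorname{Re}c\zeta^{-t}$ proves (5), with $e=My^*$. Averaging $(p_s^*,p^*_{s+1})$ with the weights $1+\operatorname{Re}c\zeta^{s+1}$ proves (6).

For $\zeta=1$, the left side of (7) is $[p]E_1[y]=wv$. Here $v$ is a stationary program, so $p_tv$ converges, and its limit equals both $wv$ and $(Mp)v$. Likewise $Mp$ is a stationary price, so $(Mp)y_t$ converges, with limit $(Mp)v$. This proves (7). ∎

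**Lemma 5.** *If $T$ is polyhedral, $\Pi_1X$ is spanned by the vectors $\Pi_1[y]$ with $y$ bounded.*

*Proof.* Let $S$ be the union of the supports of stationary programs, and $J$ that of stationary prices. Write $z^J$ for $z$ with its coordinates outside $J$ set to zero. Let $d$ be the indicator vector of the complement of $J$.

The cone $\{z'-z\mid(z,z')\in T\}$ is polyhedral, hence closed. Its polar consists of the stationary prices, all of which vanish on $d$. So the cone contains $d$; that is, $(a,a+d)\in T$ for some $a$. Thus $a+d$ is a stationary program, and $S$ contains the complement of $J$.

Let $y$ be any program. Some stationary price has support $J$, so $y^J_t$ is bounded. Consider the linear map $(z,z')\mapsto(z^J,z'^J)$ on $T$. Each point of its image is a non-negative combination of linearly independent images of generators of $T$. There are finitely many such sets of generators, so bounded sets of image points have bounded choices of preimages. With disposal, this gives a constant $c$ such that
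$$(y^J_t+cd,\ y_{t+1}^J)\in T\qquad\text{for all }t.$$
Add $c(a,a+d)$ to this pair, and put $e=c(a+d)$. We find that $\tilde y=y^J+e$ is a bounded program.

Dually, for each price sequence $p$ there is a stationary price $\bar e$ such that $\tilde p=p^S+\bar e$ is a bounded price sequence. Outside $J$, $\tilde p$ agrees with $p$.

Put $\eta=[y+e]-[\tilde y]$. It suffices to show that $[p]\Pi_1\eta=0$ for every $p$. For $k\ge0$ let
$$h(k)=[p]R^{-k}\eta=\lim_tp_{t+k}(y_t-y_t^J)\ge0 .$$
Replacing $p$ by $\tilde p$ does not change the exponential sum $h$, and so does not change its part of modulus one,
$$g(k)=[p]R^{-k}\Pi_1\eta .$$
We may therefore assume that $p$ is bounded. Then $h(k)\le p_ky_0$ is bounded, and consequently $h(k)-g(k)\to0$.

For each $t$ we have $\langle\sigma^kp,y+e\rangle\le p_{t+k}(y_t+e)$. Apply $M_k$, and then let $t\to\infty$, to get
$$M_k\langle\sigma^kp,y+e\rangle\le\langle Mp,y+e\rangle .$$
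Subtracting (7) for the bounded program $\tilde y$ gives
$$Mh\le\lim_t\,(Mp)(y_t-y^J_t)=0,$$
since the stationary price $Mp$ vanishes outside $J$. Hence $M(g^2)=M(h^2)\le(\sup h)Mh=0$, and $g=0$. ∎

**Theorem 5.** *Suppose that $T$ is polyhedral, or that $(e,\mu e)\in T$ and $(\mu\bar e,\bar e)\in P$ for some $e>0$, $\bar e>0$ and $\mu>0$. Then, for every complex $\zeta\ne0$, the multiplicity of $\zeta$ as an eigenvalue of $R$ is $r(\zeta)$. In particular, $m=\sum_\zeta r(\zeta)$.*

*Proof.* Extend the pairing and the class maps linearly to the complex spans of programs and of price sequences. For $v\in U(\zeta)$ and $w\in W(\zeta)$, the sequences $(\zeta^tv)$ and $(\zeta^{-t}w)$ lie in these spans. Their pairing is $wv$, and the class of the first lies in $\ker(R-\zeta)$. Thus $r(\zeta)\le\operatorname{rank}E_\zeta$ for every technology.

Let $T$ be polyhedral, and rescale so that $|\zeta|=1$. By Lemma 5 and its dual, there are finitely many bounded price sequences and programs for which the matrix $([p^{(i)}]E_\zeta[y^{(j)}])$ has the same rank as $E_\zeta$. By Lemma 4, this rank is at most $r(\zeta)$.

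In the second case rescale so that $\mu=1$. Since $\bar ey_t$ and $p_te$ do not increase, all programs and price sequences are bounded. Then $[p]R^k[y]$ is bounded over all integers $k$, so every eigenvalue has modulus one. Lemma 4 now applies directly. ∎

## 7. The Leontief model

Let $A\ge0$ be an $n\times n$ capital matrix with no zero column. Alkan's technology, with disposal written explicitly, is
$$T=\{(z,z')\mid Ab\le z,\ \ 0\le z'\le z+b\ \text{ for some }b\ge0\}.$$
It is polyhedral, and its price cone is
$$P=\{(p,p')\mid p\ge p'\ge0,\ \ (p-p')A\ge p'\}.$$

Good $i$ *supplies* good $j$ if $(A^k)_{ij}>0$ for some $k\ge1$. The strongly connected components of this relation will be called *groups*. For a group $H$, let $A_H$ be its diagonal block and $\lambda_H$ its Frobenius root. Call $H$ *leading* if $\lambda_H>\lambda_{H'}$ for every other group $H'$ that supplies it. These are the distinguished classes of matrix theory; see Schneider (1986). Since $A$ has no zero column, a leading group has $\lambda_H>0$.

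**Theorem 6.** *The eigenvalues of $R$, with their multiplicities, are obtained as follows. For each leading group $H$, take $1+1/\lambda'$ once for each Jordan block of $A_H$ that has size one and whose eigenvalue $\lambda'\ne0$ satisfies*
$$|1+1/\lambda'|=1+1/\lambda_H.\tag{8}$$

*Proof.* We compute $r(\zeta)$. If $\rho=|\zeta|\le1$, then $(\rho\bar e,\bar e)\in P$ forces $\bar e=0$, so $r(\zeta)=0$. Let $\rho>1$ and put $\lambda=1/(\rho-1)$. Taking $c=0$ in (5) and (6) gives
$$Ae\le\lambda e,\qquad\bar eA\ge\lambda\bar e .$$

Let $G$ be the union of the groups which, together with all their suppliers, have roots below $\lambda$. The set $G$ contains its suppliers, and $A_G$ has spectral radius below $\lambda$. Hence $\bar e$ vanishes on $G$.

The support of $e$ also contains its suppliers, so it is a union of groups. Multiply the rows $H$ of $Ae\le\lambda e$ by the left Frobenius vector of $A_H$. This shows that a group $H$ in the support has $\lambda_H\le\lambda$, and that in case of equality it supplies no other group in the support. So every group in the support lies in $G$ or is leading with root $\lambda$. Therefore
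$$wv=\sum_Hw^Hv^H\qquad(v\in U(\zeta),\ w\in W(\zeta)),\tag{9}$$
where $H$ runs over the leading groups with root $\lambda$.

Fix such an $H$. Let $\ell$ be the left Frobenius vector of $A_H$, extended by zeros. Let $f$ be the right Frobenius vector, extended by $f^G=(\lambda I-A_G)^{-1}A_{GH}f^H\ge0$ and by zeros elsewhere. The set $G\cup H$ contains its suppliers, and $H$ does not supply $G$. Hence $Af=\lambda f$.

On the pairs $(z,z')$ in (5), the loss $\rho\ell z-\ell z'$ is non-negative, affine in $c$, and zero at $c=0$. So it vanishes identically. With $b$ as in the definition of $T$, this loss equals
$$(\rho-1)\ell^H(z^H-A_Hb^H)+\ell^H(z^H+b^H-z'^H).$$
Both vectors in parentheses are non-negative, so both vanish. Thus $A_H(z'^H-z^H)=z^H$ for all $c$, and
$$(\zeta-1)A_Hv^H=v^H.\tag{10}$$

In the same way, on the pairs $(p,p')$ in (6) the quantity
$$pf-\rho p'f=(\rho-1)\big((p-p')A-p'\big)f$$
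vanishes. Since $p$ and $p'$ are zero on $G$, we get $(p-p')^HA_H=p'^H$, and
$$(\zeta-1)w^HA_H=w^H.\tag{11}$$

Conversely, a solution of (11), extended by zeros, satisfies (6) with $\bar e$ a large multiple of $\ell$. A solution of (10), extended by zeros, satisfies (5) with $e=\kappa f$ on $H$ and $e=2\kappa f$ elsewhere, for large $\kappa$. Indeed, $b=z'-z$ then satisfies $0\le b\le2\kappa(\rho-1)f$. This gives $Ab\le z$ outside $H$, and (10) gives equality on $H$.

By (9), $r(\zeta)$ is therefore the sum over $H$ of the ranks of the pairings between the left and right eigenspaces of $A_H$ for the eigenvalue $1/(\zeta-1)$. In a Jordan basis, each block has its right eigenvector in its first position and its left eigenvector in its last. So each rank is the number of blocks of size one. Theorem 5 completes the proof. ∎

**Corollary.** (i) *A Leontief model has the equivalent properties (a)–(c) of Theorem 4 if and only if it has exactly one leading group $H$, and no eigenvalue $\lambda'\ne\lambda_H$ of $A_H$ satisfying (8) has a Jordan block of size one.*

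(ii) *If $A$ is indecomposable, every weakly efficient program from $z>0$ is efficient.*

*Proof.* Part (i) follows from Theorem 6, since each $\lambda_H$ is a simple root of $A_H$.

For (ii), let $\lambda$ be the Frobenius root of $A$, with right and left vectors $e,\bar e>0$, and put $\mu=1+1/\lambda$. By Lemma 2, a weakly efficient $y$ has a supporting sequence $p$ with $p_ty_t=1$. The sequences $\mu^{-t}y_t$ and $\mu^tp_t$ are bounded, because $\mu^{-t}\bar ey_t$ and $\mu^tp_te$ do not increase. So $\mu^tp_te$ is bounded away from zero.

Hence $q=M(\mu^tp_t)$ is non-zero and satisfies $qA\ge\lambda q$. Multiplication by $e$ shows that equality holds, so $q>0$. Each price is thus positive at arbitrarily late dates. Since $p_t\ge p_{t+1}$, all $p_t$ are strictly positive, and $y$ is efficient. ∎

Alkan's non-cyclicity assumption excludes every solution of (8) other than the Frobenius root. The corollary and Theorem 4 therefore contain his Theorem 2.

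*An Example of Common Prices without a Turnpike.* For $0\le\theta\le1$ let
$$A_\theta=\frac1{18}\begin{pmatrix}2&8&8\\8&2&8\\8&8&2\end{pmatrix}+\frac\theta{18}\begin{pmatrix}1&1&-2\\-1&-1&2\\0&0&0\end{pmatrix}.$$
These matrices are strictly positive, with eigenvalues $1,-1/3,-1/3$. Since $|1-3|=2$, all of them are cyclic. For every $\theta$, the program
$$y_t=2^t(1,1,1)+\tfrac14(-2)^t(1,-1,0)$$
is supported by $2^{-t}(1,1,1)$. It is efficient and never approaches the turnpike.

For $\theta>0$ the double root forms one Jordan block, so $m=1$. All efficient programs from given positive stocks share their prices, and (b) holds. For $\theta=0$ we have $R=\operatorname{diag}(2,-2,-2)$, and both (b) and (c) fail. The eigenvalues of $A$ alone therefore do not decide whether the goal matters.

*An Example without Equilibrium.* Let $n=2$, and let $T$ consist of the pairs with $0\le z'\le F(z)$, where
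$$F(a,b)=\Big(a+b,\ \frac{ab}{a+b}\Big),\qquad F(0,0)=0.$$
The product $ab$ is invariant under $F$. For $a,b>0$, the first coordinate of the iterates obeys $a_{t+1}=a_t+ab/a_t$. Hence, coordinatewise,
$$F^N(a,b)\sim\sqrt{ab}\,\big(\sqrt{2N},\,1/\sqrt{2N}\big).$$
So (b) holds with $V=\sqrt{ab}$, and $m=1$, $R=1$.

There is no non-zero balanced path with factor above $1$, and no non-zero balanced price with factor below $1$. At factor $1$, the balanced stocks are $(a,0)$ and the balanced prices are $(0,q)$. Thus no von Neumann equilibrium has positive value; compare Hülsmann and Steinmetz (1972). It follows that $r(\zeta)=0$ for all $\zeta$.

This example shows that the extra hypothesis in Theorem 5 cannot be dropped, although Theorems 1–4 do not need it. Note also that in Theorem 4 the condition $m=1$ is shown to be necessary for (b) and (c). We do not claim that it is necessary for the convexity of $K^z$ alone.

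## Appendix

*The cone $P$.* Property (T.1) for $P$ is immediate, and (T.2) for $P$ follows from (T.3) for $T$. The bound $\|z'\|\le c\|z\|$ on $T$ gives (T.3) for $P$. If a non-negative pair lies outside $T$, some functional $pz-qz'$ is negative at that pair and non-negative on $T$. By disposal, $p\ge0$, and $q$ may be replaced by its positive part. So $T$ is the price cone of $P$.

*Proof of Lemma 1.* By disposal, $V^u_N(z)$ is the maximum of $u(x_N)$ over $x_N\ge0$ and $(x_t,x'_{t+1})\in T$, $t<N$, subject to $x_0\le z$ and $x_t\le x_t'$ for $1\le t\le N$. These constraints can hold strictly: take $x_t=2^{-t-1}y_t$ and $x'_t=2^{-t}y_t$, with $y$ a strictly positive program from $z$. Hence there are multipliers $p_t\ge0$ such that
$$u(x_N)-p_Nx_N+\sum_{t<N}(p_{t+1}x'_{t+1}-p_tx_t)+p_0z\le V^u_N(z)$$
for all $x_N\ge0$ and $(x_t,x_{t+1}')\in T$. Homogeneity gives $(p_t,p_{t+1})\in P$, $p_N\ge u$ and $p_0z\le V^u_N(z)$. The first two imply $p_0z\ge V_N^u(z)$. Put $p_t=0$ for $t>N$. ∎

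*Proof of Theorem 3(iv).* Write the intermediate cone as $\Gamma=\{\xi\mid L\xi\ge0\}$, where $L:X\to\mathbb R^n$ has no zero row. Since $\Gamma\subset D^*$ is pointed, $L$ is injective. Define
$$T=\{(z,z')\mid z\ge L\xi,\ \ 0\le z'\le L\xi',\ \text{ for some }\xi,\xi'\in C\text{ with }R\xi-\xi'\in D^*\}.$$
Bounded $z$ gives bounded $\xi$. It also gives bounded $\xi'$, because $0\le f\xi'\le fR\xi$ for $f\in D$. So $T$ is closed and satisfies (T.2). Property (T.1) is clear. For (T.3), take $\xi$ interior to $C$ and $\xi'=R\xi$.

For a program $y$, choose witnesses $\xi_t,\xi'_{t+1}$ for each step. Then $\xi_t'-\xi_t\in\Gamma$, so the sequence
$$\xi_0,\quad R^{-1}\xi_1',\quad R^{-1}\xi_1,\quad R^{-2}\xi'_2,\quad\dots$$
lies in $C$ and decreases in the order of $D^*$. Every functional in $D$ converges along it, so it has a limit $\xi(y)\in C$. Every $\xi\in C$ is obtained in this way, from $y_t=LR^t\xi$.

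For a price sequence put $f_t=p_tLR^t$. If $\eta,\eta'\in C$ and $\eta-\eta'\in D^*$, then $(LR^t\eta,LR^{t+1}\eta')\in T$, so $f_t\eta\ge f_{t+1}\eta'\ge0$. Taking $\eta=\eta'$ shows that $f_t$ has a limit $f(p)$. Since $C-C=X$, the general inequality shows that $f(p)\ge0$ on $D^*$; that is, $f(p)\in D$.

Every $f\in D$ is obtained in this way. Indeed, $fR^{-t}\ge0$ on $\Gamma$, so Farkas' lemma gives $p_t\ge0$ with $p_tL=fR^{-t}$. These form a price sequence, since on $T$
$$p_tz\ge fR^{-t}\xi\ge fR^{-t-1}\xi'\ge p_{t+1}z'.$$

Finally, $f_tR^{-t}\xi_t\le p_ty_t\le f_tR^{-t}\xi'_t$. Hence $\langle p,y\rangle=f(p)\xi(y)$. In particular, $\xi(y)$ does not depend on the witnesses, and $\xi(\sigma y)=R\xi(y)$. The uniqueness in Theorem 1 finishes the proof. ∎
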